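# Certified Auction Design under Belief Disagreement: Approximation Limits and Certificate Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** When buyers misjudge their rivals, the best auction with a truthful equilibrium solves a linear program. Lu and Zhang (2026b) exclude untruthful equilibria with two classes of reporting certificates and optimize over each class by enumeration. We establish limits on this approach for two buyers with $n$ values and arbitrary type-specific beliefs. A posted price earns a $1/n$ share of the optimal certified revenue. For every $\varepsilon>0$, approximation within $n^{1-\varepsilon}$ is NP-hard. This holds for whole-type certificates under every subsidy cap, including nonnegative payments, and for report-by-report certificates under every positive cap. Both results also hold without a cap. Under the exponential time hypothesis, enumerating the $n!$ whole-type orderings is optimal up to a constant in the exponent. With nonnegative payments, it is NP-hard to distinguish a report-by-report premium of 0.1% over the correct-belief optimum from an exponentially small one. Finally, when subsidies are allowed, a direct mechanism with a unique equilibrium can earn $\Omega(n)$ times the revenue of every certified mechanism, and this order is tight.

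*Subject classifications:* Games/group decisions: bidding/auctions; Analysis of algorithms: computational complexity.

## 1. Introduction

A seller can profit from a buyer who overestimates the frequency of some rival type. The seller charges a fee and promises a rebate against that type. Because the rebate depends on a rival's report, its value changes when rivals lie. A reporting certificate controls this risk by removing false reports in sequence. The seller must then choose the contract and the sequence together.

Suppose two independent buyers have values \$4, \$8, or \$9, with probabilities 75%, 20%, and 5%. Under correct beliefs, the optimal auction earns \$5.01. Now let the \$8 type assign probabilities 50%, 10%, and 40% to these values. The seller can treat the two high reports alike, except that an \$8 report pays an extra 80 cents and receives \$2 back against a \$9 report. One such contract has nonnegative payments and earns \$5.18. Its incentives can be verified type by type in the order \$4, \$9, \$8.

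Next change only the \$9 type's belief, to 50%, 15%, and 35%. Truthful reporting remains an equilibrium of the same contract, but no deletion sequence verifies it. The \$9 type wants the rebate if \$8 rivals may report \$9. The \$8 type rejects it if \$9 rivals may report \$8. Whether a rebate can be certified thus depends on which types accept it and on the beliefs of those who decline it. Appendix B checks both examples.

Lu and Zhang (2026b) solve this design problem with one linear program for each of $n!$ type orderings, or for each of $(n(n-1))!$ deletion schedules. They note that their reductions do not shorten this outer search. They also caution that a certificate may cost more than unique implementation requires. Two questions follow. Can the search be avoided, at least approximately? How much revenue can the restriction to certificates lose?

Our first contribution answers the computational question for whole-type certificates. Unless P = NP, no polynomial-time algorithm improves on the factor-$n$ guarantee of a posted price by any fixed power of $n$. Two buyers and nonnegative payments suffice. Under the exponential time hypothesis, even a constant-factor approximation cannot be computed in time $2^{o(n\log n)}$ times a polynomial in the input length.

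Our second contribution concerns the larger report-by-report class. A rigidity lemma shows that, in a group of types with similar values and beliefs, all but a small minority must receive almost equivalent contracts. It yields the same $n^{1-\varepsilon}$ barrier when subsidies are allowed, and rules out an approximation scheme when they are not. With subsidies, it also gives a tight $\Theta(n)$ gap between certified revenue and the revenue of direct mechanisms with a unique equilibrium.

All lower bounds use type-specific beliefs supplied as input. They make no claim about the common-law or projection families.

**Outline.** Section 2 discusses earlier work, and Section 3 states the design problems. Section 4 treats orderings, and Section 5 treats deletion schedules. Section 6 concludes. Appendix A contains the proofs.

## 2. Related Literature

Table 1 compares our results with the closest ones. The model and both certificate classes are due to Lu and Zhang (2026b), who extend the fixed-allocation analysis of Lu and Zhang (2026a). Their certificates draw on Bergemann and Morris (2009) and Ollár and Penta (2017). We know of no earlier complexity or worst-case revenue lower bound for either class.

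**Table 1.** Results relative to Lu and Zhang (2026b)

| Design question | Earlier result | Result here (two buyers, type-specific beliefs) |
|---|---|---|
| Best ordering | Enumeration of $n!$ programs | Tight approximation exponent and running-time exponent (Theorem 1) |
| Best schedule | Enumeration of $(n(n-1))!$ programs | Tight approximation exponent with subsidies (Theorem 2) |
| Correct-belief revenue ceiling | Sufficient transport test for a given order | Hard to test approximately across all schedules (Theorem 3) |
| Certificates versus uniqueness | Their costs may differ | Ratio $\Theta(n)$ with subsidies (Theorem 4) |

Orders of elimination also govern divide-and-conquer contracts (Segal 2003, Winter 2004). Bernstein and Winter (2012) derive the optimal order from a tournament among agents. Monderer and Tennenholtz (2004) and Chen et al. (2022) study the complexity of inducing undominated play through payment promises in a given game. Thielen and Krumke (2009) study the complexity of strongly implementing a given social choice function. Our seller chooses the allocation as well, and any type can take a contract intended for another.

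Conitzer and Sandholm (2002) show that randomization can turn NP-hard mechanism design problems into linear programs. Our mechanisms are already randomized. The difficulty comes from the reporting guarantee alone.

Several devices are borrowed. Belief-based side bets go back to Crémer and McLean (1988). Geometric equal-revenue distributions are standard in auction lower bounds. Mixing in a strictly truthful lottery follows Abreu and Matsushima (1992). Kunimoto and Serrano (2011) identify identical preferences as an obstacle to implementation by iterated dominance. Our pooling arguments adapt the transport idea of Lu and Zhang (2026b, Proposition 6). Grouping subset sums into lists follows Horowitz and Sahni (1974), and Lokshtanov et al. (2018) develop lower bounds of the form $2^{\Omega(n\log n)}$.

**Notation.** We write $\mathbf e_t$ for a unit vector, $\mathbf 1\{\cdot\}$ for an indicator, and $[z]_+=\max\{z,0\}$. For a nonnegative vector $b$, $b(X)$ is its total on $X$ and $|b|$ is its overall total. The oscillation of a vector is $\operatorname{osc}(z)=\max_t z_t-\min_t z_t$. Vector inequalities hold coordinate by coordinate.

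## 3. Environment and Certified Design Problems

Two buyers compete for one object. Their types are drawn independently from a law $q$ on a set $\mathcal N$ of size $n$. Type $j$ has value $T_j>0$ and believes that her rival's type has law $\pi_j$. Values are distinct, all laws have full support, and all inputs are rational numbers written in binary.

**Mechanisms and revenue.** Against report $s$, report $j$ wins with probability $p_j(s)\ge0$ and pays $x_j(s)$ in expectation. Every mechanism must satisfy feasibility and statewise participation:

$$
p_j(s)+p_s(j)\le1,\qquad u_j(s):=T_jp_j(s)-x_j(s)\ge0 .
$$

A subsidy cap $\varsigma$ adds $x_j(s)\ge-\varsigma p_j(s)$. Thus $\varsigma=0$ means nonnegative payments, and we write $\varsigma=\infty$ when the constraint is absent. Revenue is $\operatorname{Rev}=2\sum_j q_j\,(q\cdot x_j)$. Type $j$'s advantage of truth over report $h$ is the vector

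$$
g_{jh}=u_j-u_h-(T_j-T_h)p_h .
$$

A mechanism is *statewise truthful* if every $g_{jh}\ge0$. In a *subjective equilibrium*, each type $j$ best responds to her rival's strategy using the law $\pi_j$.

**Certificates.** Suppose each type $t$ may use reports in a set $\mathcal S_t\ni t$. A law $\lambda$ on reports is *admissible* for $j$ if it results from distributing each mass $\pi_j(t)$ over $\mathcal S_t$. The law $\pi_j$ is always admissible. The pair $(j,h)$ *passes* with margin $\delta$ if

$$
\min_{\lambda\text{ admissible}}\lambda\cdot g_{jh}
=\sum_t\pi_j(t)\min_{s\in\mathcal S_t}g_{jh}(s)\ \ge\ \delta . \tag{1}
$$

**Definition 1 (Lu and Zhang 2026b).** Start with $\mathcal S_t=\mathcal N$ for all $t$.

- A *whole-type certificate* orders the types. At type $j$'s turn, every pair $(j,h)$ with $h\ne j$ must pass, after which $\mathcal S_j$ becomes $\{j\}$.
- A *report-by-report certificate* orders all pairs $(j,h)$ with $j\ne h$. Each pair must pass at its turn, after which $h$ is deleted from $\mathcal S_j$.

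Margins are zero unless stated otherwise. Let $\mathcal R^\varsigma_{\rm seq}$ and $\mathcal R^\varsigma_{\rm del}$ be the largest revenues in the two classes.

A positive margin makes truth the unique subjective equilibrium (Lu and Zhang 2026b, Theorem 4). Such a margin can be obtained by mixing in their *strict lottery*

$$
p_j\equiv\frac{T_j}{2T_{\max}},\qquad x_j\equiv\frac{T_j^2}{4T_{\max}},\qquad\text{for which}\quad g_{jh}\equiv\frac{(T_j-T_h)^2}{4T_{\max}} . \tag{2}
$$

Giving (2) weight $10^{-5}$ preserves the gaps used in our hardness proofs. Those results therefore also hold when a positive margin is part of the input.

**Benchmarks.** Let $S$ be the expected highest value and $\mathcal R^{\rm post}$ the best posted-price revenue. Let $\mathcal R^{\rm rat}$ be the optimal revenue with a truthful equilibrium when every $\pi_j=q$. A statewise truthful mechanism with nonnegative payments attains $\mathcal R^{\rm rat}$ (Myerson 1981; Lu and Zhang 2026b, Lemma OA-1). An algorithm *approximates* $\mathcal R$ within $\rho$ if it returns a number in $[\mathcal R/\rho,\mathcal R]$.

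**Proposition 1 (Tractable benchmarks).** For every $\varsigma\in[0,\infty]$:

(i) $\mathcal R^{\rm post}\le\mathcal R^{\rm rat}\le\mathcal R^\varsigma_{\rm seq}\le\mathcal R^\varsigma_{\rm del}\le S\le\min\{n,\ 1+\ln(T_{\max}/T_{\min})\}\,\mathcal R^{\rm post}$.

(ii) The best mechanism for a given ordering or schedule is computable in polynomial time.

(iii) For a given mechanism and either class, a certificate can be found, or shown not to exist, in polynomial time.

Each half of the design problem is therefore easy once the other half is fixed. Part (i) also shows that hardness within a power of $n$ requires a very wide range of values.

## 4. Orderings as Covering Constraints

Both reductions place copies of one combinatorial instance at widely separated value scales. A solution lets the seller collect a fixed amount at every scale. Without a solution, the rents owed across scales keep total revenue bounded.

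### 4.1. Value Ladders

A *ladder* has parameters $N\ge1$, $H\ge8$, and $0<\Delta\le1$. It consists of a base type $o$ with value 4 and clusters $C_1,\dots,C_N$ of $c$ types each. Values in $C_i$ are equally spaced in $[H^i,H^i+\Delta]$. Each cluster contains a *target* $v_i$, and

$$
q(C_i)=2H^{-i},\qquad q_{v_i}\ge H^{-i}.
$$

The remaining probability belongs to $o$, so $q_o\ge1-3/H$. Write $C_0=\{o\}$. Cluster indices are omitted when clear.

The *staircase mechanism* ignores the rival's report. A report in $C_i$ wins with probability $\frac18+\frac{i}{8N}$ and pays $\sum_{\ell=1}^iH^\ell/(16N)$.

**Lemma 1 (Ladder bounds).** Let $H\ge100N$.

(i) The staircase is statewise truthful, with $p_j\le1/4$ and $u_j\ge T_j/8$. Moreover, $g_{jh}\ge T_j$ whenever $h$ lies in a higher cluster than $j$.

(ii) Consider any mechanism. Suppose that for each $i\ge2$ there is a set $Z_i\subseteq C_i$ with $q(Z_i)\le H^{-i}/N$ such that

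$$
q\cdot u_j\ \ge\ H^i\bigl(p_w(o)-1/N\bigr)\qquad(j\in C_i\setminus Z_i,\ w\in C_{i-1}). \tag{3}
$$

Then its revenue is at most 18.

### 4.2. Why Enumeration Cannot Be Avoided

An instance of *Ordered Cover* has a set $J$ of items and nonnegative integer data: a matrix $A$ with zero diagonal, requirements $\eta_j$, costs $\gamma_j$, and a budget $K$. It asks for an ordering $\prec$ of $J$ and a vector $y\ge0$ with

$$
\sum_{t\prec j}A_{jt}y_t\ge\eta_j\quad(j\in J),\qquad\gamma\cdot y\le K. \tag{4}
$$

**Lemma 2 (Ordered Cover).** Let $k\ge2$ be a power of two. From a Subset Sum instance with $k\log_2k$ numbers, one can construct in polynomial time an Ordered Cover instance with $O(k)$ items and a number $\theta\le1$, the reciprocal of an integer, with the following properties.

(i) In a yes-instance, (4) has a solution with $y\in[0,1]^J$.

(ii) In a no-instance, (4) has no solution even when every inequality is relaxed by $\theta$.

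We turn such an instance into a ladder. Each cluster contains the items, an *anchor*, and the target. Put

$$
\Lambda=\frac{K+2}{\theta},\qquad L=K+1+\sum_t\gamma_t+\Lambda\sum_j\Bigl(\eta_j+\sum_tA_{jt}\Bigr),\qquad H=\frac{100NL}{\theta},\qquad\Delta=\frac{\theta}{11L}.
$$

Let $q_{v_i}=(2-1/N)H^{-i}$, and divide the rest of $q(C_i)$ equally among the other types of $C_i$. Each type $j$ in a cluster has a weight vector $b_j$ on that cluster:

- The anchor puts weight $L$ on itself.
- Item $j$ puts $\Lambda A_{jt}$ on each other item $t$. Its weight on itself makes $|b_j|=L+\Lambda\eta_j$.
- The target puts $\gamma_t$ on each item $t$. Its weight on the anchor makes $|b_v|=L+K+\theta/2$.

Unlisted weights are zero. All weights are nonnegative, and all totals lie in $[L,2L]$. For $b\ge0$ with $|b|\le2L$, define the law

$$
\lambda_b=\tfrac12q+\tfrac12\mathbf e_o+\frac1{4L}\sum_tb(t)(\mathbf e_t-\mathbf e_o).
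$$

Beliefs are $\pi_j=\lambda_{b_j}$ and $\pi_o=q$.

**Proposition 2 (Revenue reveals a cover).** In a yes-instance, $\mathcal R^0_{\rm seq}\ge N/8$. In a no-instance, $\mathcal R^\infty_{\rm seq}\le18$.

The target pays a fee for extra service against reports from her cluster. The variable $y_t$ measures how much of that service is withdrawn against report $t$. Every item must decline the offer, and only withdrawals at types already certified can persuade her. The budget keeps the offer acceptable to the target.

The *exponential time hypothesis* (ETH) implies that 3-SAT with $\ell$ variables and $O(\ell)$ clauses cannot be solved in time $2^{o(\ell)}$ (Impagliazzo et al. 2001).

**Theorem 1 (Whole-type certificates).** Consider two buyers and fix $\varsigma\in[0,\infty]$.

(i) For every fixed $\varepsilon\in(0,1)$, approximating $\mathcal R^\varsigma_{\rm seq}$ within $n^{1-\varepsilon}$ is NP-hard.

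(ii) Under ETH, no algorithm approximates $\mathcal R^\varsigma_{\rm seq}$ within a constant factor in time $2^{o(n\log n)}$ times a polynomial in the input length.

Proposition 1 matches both exponents. A posted price is an $n$-approximation, and solving $n!=2^{O(n\log n)}$ linear programs gives the exact value.

## 5. Deletion Schedules and Their Revenue Cost

Theorem 1 does not carry over directly. A schedule can begin by deleting all lies between types that hold the same contract, which removes the obstacle used above. The next construction limits which groups of types can hold different contracts.

### 5.1. Similar Types and Contract Rigidity

Fix a graph $(V,E)$ with $k$ vertices and at least one edge, an integer $0\le K<k$, and an integer $B\ge10k$. Each cluster contains:

- the target $v$ and a *reservoir* $r$;
- the *signals* $s_0$ and $s_a$ for $a\in V$;
- one *vertex type* for each $a\in V$ and one *edge type* for each $\{a,a'\}\in E$.

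The signals have the highest values in the cluster, and the reservoir comes next. The reservoir, signals, and edge types are *heavy*.

Let $b^*$ put weight $B$ on each heavy type, 1 on each vertex type, and $1/4$ on the target. Put $W=|b^*|$, so that $c\le W$. For each signal let $d_s=\mathbf e_s-\mathbf e_r$, and let $\bar d$ be the average of these $k+1$ vectors. Define

$$
\begin{aligned}
&b_v=b_r=b^*,&&b_s=b^*-(K+\tfrac12)\,d_{s_0}\quad\text{for every signal }s,\\
&b_a=b^*+\tfrac1{12}d_{s_a},\qquad&&b_{\{a,a'\}}=b^*+\tfrac1{12}\bigl(\bar d-d_{s_a}-d_{s_{a'}}\bigr).
\end{aligned}\tag{5}
$$

These vectors have total $W$ and differ only on heavy types, where every weight is at least $K+1$. Any two satisfy

$$
\tfrac12\|b_j-b_h\|_1\le K+\tfrac34 . \tag{6}
$$

Let $b^\circ=b^*-(B-1)(k+1)\bar d$, which leaves weight 1 on each signal. Put $\alpha_i=H^{-i}/W$ and $\Delta=1/(1000W^4)$. The *reference law* $\nu$ equals $\alpha_ib^\circ$ on $C_i$ and puts its remaining mass on $o$. The objective law is

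$$
q=\nu+\sum_iH^{-i}(\mathbf e_{v_i}-\mathbf e_o).
$$

In this section, for $b\ge0$ on $C_i$ with $|b|=W$, the law $\lambda_b$ equals $\alpha_ib$ on $C_i$ and $\nu$ elsewhere. Beliefs are $\pi_j=\lambda_{b_j}$ and $\pi_o=\nu$.

**Lemma 3 (Rigidity).** Suppose a mechanism has a report-by-report certificate. Each cluster contains a set $X$ that includes every heavy type, omits at most $K$ vertex types, and satisfies

$$
|\lambda_b\cdot(u_j-u_h)|\le9W^2\Delta\qquad(j,h\in X,\ b\ge0,\ |b|=W).
$$

The proof examines the first deleted lie between substantially different contracts. If the minority is too large, its possible lies outweigh every difference in beliefs.

**Lemma 4 (Rents without a small cover).** Suppose the graph has no vertex cover of size at most $K$. Take a mechanism with a report-by-report certificate, and let $X\subseteq C_i$ be given by Lemma 3. For every $j\in X\cup\{v_i\}$ and $w\in C_{i-1}$,

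$$
q\cdot u_j\ \ge\ \rho_w\,q_o\,(H^i-T_w)\,p_w(o)-1/W,
$$

where $\rho_o=1$ and $\rho_w=\nu_w/(\nu_w+H^{-i})$ for $w\ne o$.

Conversely, let $Q$ be a vertex cover. In cluster $i$, define

$$
F_i=\{s_0\}\cup\{s_a:a\in Q\},\qquad Y_i=\{v_i\}\cup Q,\qquad\phi_i=\alpha_iB|F_i| .
$$

The members of $Y_i$ are *bettors*. *Adding bets* with stakes $\tau_i\ge0$ lowers the payment of each report in $Y_i$ by

$$
\beta_i(s)=\tau_i\bigl(\mathbf 1\{s\in F_i\}/\phi_i-1\bigr).
$$

Since $q(F_i)=\phi_i/B$ and $q(Y_i)\ge H^{-i}$, the bets raise revenue by at least

$$
2(1-1/B)\sum_iH^{-i}\tau_i . \tag{7}
$$

**Lemma 5 (A schedule from a small cover).** Let $|Q|\le K$, and let either $N=1$ or $H\ge100k$. Take a statewise truthful mechanism with $g_{jh}\ge\tau_i$ whenever $j\in C_i$, $i\ge1$, and $h$ lies in a higher cluster. After the bets are added, some schedule lets every pair pass.

### 5.2. Approximation and the Belief Premium

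**Theorem 2 (Report-by-report certificates).** Consider two buyers and fix $\varsigma\in(0,\infty]$. For every fixed $\varepsilon\in(0,1)$, approximating $\mathcal R^\varsigma_{\rm del}$ within $n^{1-\varepsilon}$ is NP-hard.

The subsidies in this construction are large relative to the values. A single cluster gives a smaller gap that needs neither subsidies nor a wide value range.

**Theorem 3 (Detecting a premium).** For two buyers with values in $[4,9]$, it is NP-hard to distinguish

$$
\mathcal R^0_{\rm del}\ge1.001\,\mathcal R^{\rm rat}\qquad\text{from}\qquad\mathcal R^\infty_{\rm del}\le(1+2^{-n})\,\mathcal R^{\rm rat}.
$$

Unless P = NP, therefore, $\mathcal R^\varsigma_{\rm del}$ has no polynomial-time approximation scheme under any cap. Nor can the premium $\mathcal R^\varsigma_{\rm del}-\mathcal R^{\rm rat}$ be approximated in polynomial time within any power of $n$. In particular, the transport test for a given schedule cannot be extended to an efficient test that separates these two cases across all schedules.

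### 5.3. Certificates versus Unique Implementation

**Theorem 4 (The cost of the certificate class).** Fix $\varsigma\in(0,\infty]$. For every $N\ge1$, there is a two-buyer economy with $n=8N+1$ types and a direct mechanism satisfying the cap such that truth is its unique subjective equilibrium and

$$
\operatorname{Rev}\ \ge\ \frac{n-1}{2304}\,\mathcal R^\infty_{\rm del}.
$$

In every two-buyer economy, every mechanism has $\operatorname{Rev}\le n\,\mathcal R^0_{\rm seq}$.

This mechanism is solvable by iterated strict dominance and uses no additional messages. A certificate requires truth itself to beat each deleted report. Here some harmful lies are first beaten by a different, harmless lie.

## 6. Conclusion

For two buyers with arbitrary type-specific beliefs, certification turns a polynomial-time design problem into one that is essentially no easier to approximate than by posting a price. This holds for whole-type certificates under every cap, and for report-by-report certificates whenever subsidies are allowed. With subsidies, even exact optimization over certificates can fall short of unique implementation by a factor of order $n$.

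Two questions remain open. For report-by-report certificates with nonnegative payments, our bounds place the best approximation factor between a constant above one and $n$. We also do not know whether a common subjective law makes either search tractable.

## Appendix A. Technical Proofs

We use two consequences of a passing pair $(j,h)$. For every law $\lambda$ admissible at its turn,

$$
\lambda\cdot u_j\ge\lambda\cdot u_h-\Delta\quad\text{if $j$ and $h$ share a cluster}, \tag{8}
$$

$$
\lambda\cdot u_j\ge(T_j-T_h)\,\lambda(o)\,p_h(o)\quad\text{if }T_j>T_h. \tag{9}
$$

The first uses $|T_j-T_h|\le\Delta$, and the second uses $u_h\ge0$.

### Proof of Proposition 1

(i) A posted price with uniform tie-breaking is statewise truthful, and a statewise truthful mechanism passes every test. Deleting each type's lies consecutively turns an ordering into a schedule. Participation bounds revenue by $S$.

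Let $\hat T$ be the highest value. Then $z\Pr(\hat T\ge z)\le\mathcal R^{\rm post}$ for all $z>0$. Apply this bound to the two expressions

$$
S=\sum_jT_j\Pr(\hat T=T_j)=T_{\min}+\int_{T_{\min}}^{T_{\max}}\Pr(\hat T\ge z)\,dz .
$$

(ii) Introduce one variable for each inner minimum in (1). The resulting linear program has $O(n^4)$ constraints.

(iii) Repeatedly process any type or pair that passes. The expression in (1) weakly increases as report sets shrink. If a valid order exists, its first unprocessed element therefore passes, so the procedure never stops early. ∎

### Proof of Lemma 1

(i) The staircase gives probability $1/8$ free and sells increments of size $1/(8N)$, the $\ell$th at unit price $H^\ell/2$. A type $j\in C_i$ gains from each increment $\ell\le i$. For $\ell>i$, the bound $T_j\le4H^i$ gives $H^\ell/2\ge12NT_j$. Each such increment costs her at least $(12N-1)T_j/(8N)\ge T_j$ in utility.

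(ii) Put $\bar p_i=\max_{j\in C_i}p_j(o)$ for $i\ge1$, $\bar p_0=0$, and $Z_1=\varnothing$. For $j\in C_i$ with $i\ge1$,

$$
T_j\,(q\cdot p_j)\le H^i(\bar p_i+3/H)+1\le H^i(\bar p_i+1/N).
$$

Using (3) where it applies, and $u_j\ge0$ elsewhere,

$$
q\cdot x_j\le H^i\bigl(\bar p_i-\bar p_{i-1}+2/N+\mathbf 1\{j\in Z_i\}\bigr).
$$

Cluster $i$ therefore contributes at most $4(\bar p_i-\bar p_{i-1})+10/N$ to revenue. These terms sum to at most 14. Buyers of type $o$ contribute at most the value they receive, which is at most 4. ∎

### Proof of Lemma 2

Let the numbers be nonnegative integers, with target sum $\Sigma$. Split them into $k$ groups of size $\log_2k$. List the subset sums of group $i$ as $\sigma_i(0)=0,\sigma_i(1),\dots,\sigma_i(k-1)$. Let $D$ be an integer exceeding both $\Sigma$ and the sum of all numbers, and put $\Omega=3kD$.

*Step 1 (building blocks).* A *checker* is an item of cost zero that appears in no other item's constraint. A *unit item* $t$ has cost one and a checker requiring $y_t\ge1$. A *variable* consists of two items $t,\bar t$ with cost one and requirement zero, and a checker requiring $y_t+y_{\bar t}\ge1$.

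Let $K$ be the number of unit items plus the number of variables. In every solution, all these checker inequalities bind. A unit item $t$ then enters the constraint of $j$ as $\mathbf 1\{t\prec j\}$. A variable represents the number $\Omega y_t\in[0,\Omega]$. It can enter a constraint with either sign, because $-y_t=y_{\bar t}-1$. A requirement made negative by this rewriting is replaced by zero.

Moving variable items to the front and checkers to the back preserves a solution. Hence only the order of the unit items matters.

*Step 2 (constraints).* The unit items are *selectors* $1,\dots,k$ and a list of *markers* $m_1,m_1',\dots,m_{k-1},m_{k-1}'$. The variables are $\xi_t,\xi_t'$ for $1\le t<k$ and $\chi_i$ for $1\le i\le k$. Put

$$
w_{ti}=2D+\sigma_i(t)-\sigma_i(t-1),\qquad w'_{ti}=2D-\sigma_i(t)+\sigma_i(t-1).
$$

These numbers lie in $[D,3D]$. Let $z_i$ and $z_i'$ count the unprimed and primed markers preceding selector $i$. That selector carries the constraint $z_i+z_i'\ge\chi_i$.

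Marker $m_t$, with predecessor $m^-$ in the list, carries

$$
\xi_t+\sum_iw_{ti}\mathbf 1\{i\prec m_t\}+(\Omega+1)\mathbf 1\{m^-\prec m_t\}\ \ge\ \sum_iw_{ti}+\Omega+1 .
$$

Both terms involving $\Omega+1$ are omitted for $m_1$. Marker $m_t'$ carries the analogous constraint with $\xi_t'$ and $w'_{ti}$. Two further checkers require

$$
\sum_t\xi_t-D\sum_i\chi_i\le\Sigma,\qquad\sum_t\xi'_t-D\sum_i\chi_i\le-\Sigma. \tag{10}
$$

There are $O(k)$ items.

*Step 3 (equivalence).* Since variables are at most $\Omega$, every solution places the markers in the listed order. Thus $z_i-z_i'\in\{0,1\}$. Summing the marker constraints gives

$$
\sum_t\xi_t\ge\sum_i\bigl(2Dz_i+\sigma_i(z_i)\bigr),\qquad\sum_t\xi'_t\ge\sum_i\bigl(2Dz'_i-\sigma_i(z'_i)\bigr).
$$

The first inequality in (10) now implies $\sum_i\{\sigma_i(z_i)+D(z_i-z_i')\}\le\Sigma$. As $D>\Sigma$, we have $z_i=z_i'$ for all $i$. The second inequality gives $\sum_i\sigma_i(z_i)\ge\Sigma$. Hence some subset sums to $\Sigma$.

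Conversely, suppose $\sum_i\sigma_i(z_i)=\Sigma$. Place selector $i$ after exactly $z_i$ pairs of markers. Set $\chi_i=2z_i$, $\xi_t=\sum_{i:z_i\ge t}w_{ti}$, and $\xi_t'=\sum_{i:z_i\ge t}w'_{ti}$, and give checkers $y=0$. All constraints hold with $y\in[0,1]^J$.

*Step 4 (tolerance).* In a no-instance, fix an ordering and minimize the common amount $\omega\ge0$ by which the inequalities in (4) must be relaxed. This linear program has $|J|+1$ nonnegative variables and attains a positive optimum at a vertex. Let $\bar A\ge1$ bound the entries of $A$ and $\gamma$. Cramer's rule gives $\omega\ge\{(|J|+1)\bar A\}^{-(|J|+1)}$. Take $\theta$ to be half this bound. ∎

### Proof of Proposition 2

*Step 1 (a contract for a yes-instance).* Take a solution of (4) with $y\in[0,1]^J$. Let the vector $z_i$ equal $1-y_t$ at item $t$ of $C_i$, one at the anchor of $C_i$, and zero at every other type. Put $\phi=\frac14+\frac{\theta}{8L}\le\frac12$.

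Modify the staircase in two ways. Against report $s$, every report in $C_i$ receives the free extra probability $\frac14\sum_{1\le\ell<i}z_\ell(s)$. The report $v_i$ receives a further $\frac14z_i(s)$ and pays the fee $H^i\phi/4$ in every state.

The vectors $z_\ell$ have disjoint supports, so all allocations are at most $1/2$. Payments are nonnegative. The fee is at most $H^i/8$, so participation holds by Lemma 1(i). The fees alone yield revenue of at least $2N/16=N/8$.

*Step 2 (its certificate).* Reporting a higher cluster gains type $j$ at most $T_j/4$ in extra allocation and $T_j/8$ in fees. By Lemma 1(i), it is unprofitable in every state. This covers all lies of type $o$.

All nontarget reports in $C_i$ carry the same contract. For each type in $C_i$, that contract is at least as good in every state as any report in a lower cluster. It remains to compare it with the target's contract. Under a report law $\lambda$, type $j\in C_i$ prefers the target's contract by $\frac14(T_j\,\lambda\cdot z_i-H^i\phi)$.

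Process $o$ first. Within each cluster, process the anchor, then the items in the order $\prec$, and then the target. For an item $j$ and an admissible $\lambda$,

$$
\lambda\cdot z_i\le\frac{1-q_o}{2}+\frac1{4L}\Bigl(L+\Lambda\eta_j-\Lambda\sum_{t\prec j}A_{jt}y_t\Bigr)\le\frac{3}{2H}+\frac14 .
$$

The final bound also holds for the anchor, whose total weight is $L$. For these types, $T_j\,\lambda\cdot z_i\le H^i(\frac14+\frac3H)\le H^i\phi$.

At the target's turn, every type in the support of $b_v$ is truthful. Hence $\lambda\cdot z_i\ge(L+K+\theta/2-\gamma\cdot y)/(4L)\ge\phi$. Every pair passes.

*Step 3 (the first type in a cluster).* Now take a no-instance and any mechanism with a whole-type certificate. Fix a cluster $C_i$, and let $f$ be its first type in the ordering. Write $U_j(b)=\lambda_b\cdot u_j$, which is affine in $b$. Call $b$ admissible for $j$ if $\lambda_b$ is admissible at $j$'s turn.

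At $f$'s turn, all types in $C_i$ may use any report, including $o$. Since $|b_f|\ge L$, every $b\ge0$ with $|b|\le L$ is admissible for $f$. Write

$$
U_v(b)-U_f(b)=b\cdot\zeta-\kappa,\qquad M=\max\{0,\max_t\zeta_t\}.
$$

We claim that $\kappa\le1$. By (8) for the target, $\kappa\le\Delta+b_v\cdot\zeta\le\Delta+2LM$. If $M\le5\Delta/\theta$, this gives $\kappa\le11L\Delta/\theta=1$.

*Step 4 (a larger $M$ yields a cover).* Suppose $M>5\Delta/\theta$. Let $\mathbf e^*$ be the unit vector at a maximizer of $\zeta$, and put $y_t=1-\zeta_t/M\ge0$ for each item. Applying (8) to $f$ at $L\mathbf e^*$, and to $v$ at $b_v$, gives

$$
LM\le\kappa+\Delta,\qquad\kappa-\Delta\le M\,(L+K+\theta/2-\gamma\cdot y). \tag{11}
$$

Therefore $\gamma\cdot y\le K+\theta/2+2\Delta/M\le K+\theta$.

Fix an item $j$. Let $b^0$ be the restriction of $b_j$ to the items preceding $j$ in the certificate. Put $b^1=b^0+(|b_j|-|b^0|)\mathbf e^*$. Both vectors are admissible for $j$. Their midpoint has total at most $(L+\Lambda\eta_j+\Lambda\sum_tA_{jt})/2\le L$, so it is admissible for $f$.

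By (8), the affine function $U_j-U_f$ is at least $-\Delta$ at $b^0$ and at most $\Delta$ at the midpoint. It is thus at most $3\Delta$ at $b^1$. Since also $U_v(b^1)\le U_j(b^1)+\Delta$,

$$
M\Bigl(L+\Lambda\eta_j-\Lambda\sum_{t\prec j}A_{jt}y_t\Bigr)=b^1\cdot\zeta\le\kappa+4\Delta .
$$

Combining this with the second inequality in (11) yields

$$
\Lambda\Bigl(\eta_j-\sum_{t\prec j}A_{jt}y_t\Bigr)\le K+\frac\theta2+\frac{5\Delta}{M}\le K+2=\Lambda\theta .
$$

So $y$ solves (4) relaxed by $\theta$, contrary to Lemma 2(ii). This proves $\kappa\le1$.

*Step 5 (rents).* The zero vector is admissible for $f$. Its law $\lambda_0$ satisfies $\lambda_0(o)\ge q_o$ and $q\ge q_o\lambda_0$. For $i\ge2$ and $w\in C_{i-1}$, inequality (9) gives

$$
q\cdot u_v\ge q_o\{U_f(0)-\kappa\}\ge q_o^2(H^i-T_w)\,p_w(o)-1\ge H^i\bigl(p_w(o)-9/H\bigr).
$$

The last step uses $q_o\ge1-3/H$ and $T_w\le2H^{i-1}$. Apply Lemma 1(ii) with $Z_i=C_i\setminus\{v_i\}$. ∎

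### Proof of Theorem 1

The standard reduction maps a 3-SAT formula to a Subset Sum instance with two numbers per variable and two per clause (Sipser 2013, Chapter 7). Pad this instance with zeros to $k\log_2k$ numbers, using the smallest possible power of two $k$.

Lemma 2 and Proposition 2 give an economy with $c=O(k)$ and $n=1+Nc\le2Nc$. Its construction takes time polynomial in $N$ and the formula size. Under every cap, certified revenue is at least $N/8$ if the formula is satisfiable and at most 18 otherwise. The ratio is $N/144$.

(i) Take $N=(300c)^{\lceil1/\varepsilon\rceil}$. Then $n^{1-\varepsilon}\le2cN^{1-\varepsilon}\le N/150$, so an $n^{1-\varepsilon}$-approximation decides satisfiability.

(ii) For a constant factor $\rho$, take $N=\lceil150\rho\rceil$. A formula with $\ell$ variables and $O(\ell)$ clauses gives $n=O(k)$ and $n\log n=O(\ell)$. The stated algorithm would decide it in time $2^{o(\ell)}$. ∎

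### Proof of Lemma 3

*Step 1 (classes of contracts).* Fix $C=C_i$. For $j,t\in C$, put

$$
\tilde u_j(t)=\alpha_iu_j(t)+\frac1W\sum_{s\notin C}\nu_su_j(s).
$$

Then $\lambda_b\cdot u_j=b\cdot\tilde u_j$ whenever $|b|=W$. Join $j$ and $h$ if $\operatorname{osc}(\tilde u_j-\tilde u_h)\le8\Delta$, and call the connected components *classes*.

Within a class, $\operatorname{osc}(\tilde u_j-\tilde u_h)\le8c\Delta\le8W\Delta$. By (8) at $b_j$,

$$
b\cdot(\tilde u_j-\tilde u_h)\ge-\Delta-8W^2\Delta\ge-9W^2\Delta .
$$

Exchanging $j$ and $h$ gives the two-sided bound of the lemma within every class. If there is only one class, take $X=C$.

*Step 2 (the first lie between classes).* Otherwise, let $(j,h)$ be the first pair in the schedule whose members lie in different classes of $C$. At its turn, every type in $C$ may still report any type of $C$ outside her own class.

Put $\zeta=\tilde u_j-\tilde u_h$, and let $X$ be a class containing a minimizer of $\zeta$. Define

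$$
m_0=\min_C\zeta,\qquad m_1=\min_{C\setminus X}\zeta,\qquad m_2=\max\Bigl\{m_1,\ \max_{t\text{ heavy}}\zeta_t\Bigr\},\qquad m_3=\max_C\zeta .
$$

Then $m_0\le m_1\le m_2\le m_3$. Since $j$ and $h$ lie in different classes, $m_3-m_0>8\Delta$.

Let every type in $C\setminus X$ report a point of $X$ attaining $m_0$. Let every type $t\in X$ with $\zeta_t>m_1$ report a point of $C\setminus X$ attaining $m_1$. All other types report truthfully. This turns $b_j$ into a vector $b'$ for which $\lambda_{b'}$ is admissible, and

$$
(b_j-b')\cdot\zeta=b_j(C\setminus X)\,(m_1-m_0)+\sum_{t\in C}b_j(t)\,[\zeta_t-m_1]_+ .
$$

*Step 3 (the minority is small).* Suppose $b_j(C\setminus X)\ge K+1$. If $m_2>m_1$, a heavy type attains $m_2$. If $m_3>m_2$, a type that is not heavy attains $m_3$. Heavy weights are at least $K+1$ and all weights are at least $1/4$, so

$$
(b_j-b')\cdot\zeta\ge(K+1)(m_2-m_0)+\tfrac14(m_3-m_2).
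$$

On the other hand, (8) gives $b'\cdot\zeta\ge-\Delta$ and $b_h\cdot\zeta\le\Delta$. The vector $b_j-b_h$ sums to zero and is supported on heavy types, where $\zeta$ lies in $[m_0,m_2]$. By (6),

$$
(b_j-b')\cdot\zeta\le(b_j-b_h)\cdot\zeta+2\Delta\le(K+\tfrac34)(m_2-m_0)+2\Delta .
$$

Together these bounds give $\frac14(m_3-m_0)\le2\Delta$, a contradiction. Hence $b_j(C\setminus X)<K+1$. The set $C\setminus X$ therefore contains no heavy type and at most $K$ vertex types. ∎

### Proof of Lemma 4

*Step 1 (an uncovered edge).* Put $\varepsilon_0=9W^2\Delta$ and $\zeta=\tilde u_v-\tilde u_r$. By (8), $b^*\cdot\zeta\ge-\Delta$. For $j\in X$, inequality (8) and Lemma 3 give

$$
b_j\cdot\zeta=b_j\cdot(\tilde u_v-\tilde u_j)+b_j\cdot(\tilde u_j-\tilde u_r)\le\Delta+\varepsilon_0 .
$$

Hence $(b_j-b^*)\cdot\zeta\le2\varepsilon_0$.

The vertex types outside $X$ number at most $K$, so they miss some edge $\{a,a'\}$. Its two vertex types and its edge type all belong to $X$. Adding their three inequalities and using (5) gives $\bar d\cdot\zeta\le72\varepsilon_0$. Since $(B-1)(k+1)\le W$, we obtain $b^\circ\cdot\zeta\ge-\Delta-72W\varepsilon_0$.

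Now $\lambda_{b^\circ}=\nu$, and $X$ contains $r$ and every signal. Consequently, for every $j\in X\cup\{v\}$ and every signal $s$ of $C_i$,

$$
\nu\cdot u_j\ge\nu\cdot u_s-74W\varepsilon_0\ge\nu\cdot u_s-1/W. \tag{12}
$$

*Step 2 (signals pool on a lower report).* Among the pairs $(s,w)$ with $s$ a signal of $C_i$, take the first in the schedule. At its turn, all signals of $C_i$ may report $w$. Let $\lambda$ result from $\pi_s$ by moving their mass to $w$.

Since $b_s(r)\le b^\circ(r)$, we have $\lambda\le\nu$ away from $w$. Also $\nu_w\le\lambda(w)\le\nu_w+H^{-i}$. Hence $\nu\ge\{\nu_w/\lambda(w)\}\lambda$, and (9) gives

$$
\nu\cdot u_s\ge\frac{\nu_w}{\lambda(w)}\,\lambda(o)\,(H^i-T_w)\,p_w(o)\ge\rho_w\,\nu_o\,(H^i-T_w)\,p_w(o).
$$

In the last step, the two $\lambda$ terms cancel if $w=o$, and $\lambda(o)=\nu_o$ otherwise. Combine this with (12), $q\ge(q_o/\nu_o)\nu$, and $q_o\le\nu_o$. ∎

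### Proof of Lemma 5

For any vertex cover $Q$, whatever its size, the beliefs satisfy

$$
\pi_j(F_i)\ \begin{cases}\ge\phi_i,&j\in Y_i,\\ \le\phi_i,&j\notin Y_i,\\ \le\phi_i-(K+\frac12)\alpha_i,&j\text{ is a signal or }j\notin C_i.\end{cases}\tag{13}
$$

For an edge type in $C_i$, this holds because $\bar d$ puts total weight at most one on $F_i$ and $Q$ contains an endpoint. For $j\notin C_i$, it holds because $\pi_j(F_i)=\phi_i/B$. The other cases are immediate from (5).

The schedule has four stages. The original mechanism is statewise truthful, so after the first stage only the bets need to be compared.

*Stage 1.* Delete all lies between two nonbettors and all lies within one set $Y_i$. Also delete lies from $Y_i$ to nonbettors in higher clusters. These pairs pass state by state, the last group because $\beta_i\ge-\tau_i$.

Afterward, a type outside $F_i$ can report in $F_i$ only if she belongs to $Y_\ell$ for some $\ell\ge i$. Under every belief, these types have total mass at most

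$$
(K+\tfrac14)\sum_{\ell\ge i}\alpha_\ell\le(K+\tfrac12)\alpha_i .
$$

By (13), signals and types outside $C_i$ now assign $\beta_i$ a nonpositive value under every admissible law.

*Stage 2.* Delete all remaining lies of signals. Each would acquire a bet of nonpositive value.

*Stage 3.* Delete all remaining lies of bettors. Signals are now truthful, so by (13) a bettor's own bet has nonnegative value. Bets from other clusters have nonpositive value.

*Stage 4.* Delete the remaining lies, all of which lead from nonbettors to bettors. Exactly the types in $F_i$ now report in $F_i$. By (13), every bet has nonpositive value to a nonbettor. ∎

### Proof of Theorem 2

We reduce from Vertex Cover. Use the ladder of Section 5.1 with $B=10kN$ and $H=100NW$. Here $c=2k+3+|E|$.

If a cover of size at most $K$ exists, add bets with $\tau_i=H^i/8$ to the staircase. Lemmas 1(i) and 5 give participation and a certificate. By (7), revenue is at least $N/8$. Every allocation is at least $1/8$ and every subsidy is at most $\max_i\tau_i/\phi_i\le WH^{2N}/8$. The mechanism thus satisfies the cap $\varsigma_0=WH^{2N}$.

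Otherwise, take any mechanism with a certificate and put $Z_i=C_i\setminus(X\cup\{v_i\})$. Then $q(Z_i)\le K\alpha_i\le H^{-i}/N$. For $i\ge2$ and $w\in C_{i-1}$, we have $\nu_w\ge\alpha_{i-1}/4$, so $\rho_w\ge1-4W/H$. For $j\in C_i\setminus Z_i$, Lemma 4 gives

$$
q\cdot u_j\ge H^i\Bigl(p_w(o)-\frac{4W+6}{H}\Bigr)\ge H^i\Bigl(p_w(o)-\frac1N\Bigr).
$$

By Lemma 1(ii), $\mathcal R^\infty_{\rm del}\le18$.

Choose $N$ as in Theorem 1(i). For a fixed finite $\varsigma>0$, fix a rational $\varsigma'\in(0,\varsigma]$ and multiply all values and payments by $\varsigma'/\varsigma_0$. This enforces the cap and preserves certificates and revenue ratios. ∎

### Proof of Theorem 3

Vertex Cover is NP-hard on graphs of maximum degree three (Garey et al. 1976). We may assume there are no isolated vertices. Use the ladder of Section 5.1 with $N=1$, $H=8$, and $B=10k\,2^n$, where $n=2k+4+|E|$. Then $q_o=3/4$ and all values lie in $[4,9]$.

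*Step 1 (the benchmark).* For $0\le\tau\le1/2$, consider the following pairs of winning probability and expected payment.

| Own report | Rival reports $o$ | Rival reports in $C_1$ |
|---|---|---|
| $o$ | $(1/2,\ 2)$ | $(0,\ 0)$ |
| In $C_1$ | $(1,\ 6)$ | $(1/2,\ 4-\tau)$ |

This mechanism is statewise truthful and earns $5-\tau/8$. Thus $\mathcal R^{\rm rat}\ge5$.

In any mechanism, write $\bar p=p_o(o)\le1/2$. Allocated surplus is at most $\frac72+\frac92\bar p+\Delta$. Under correct beliefs, each type in $C_1$ has expected rent at least $3\bar p$, so total rent is at least $\frac32\bar p$. Revenue equals surplus minus rent, which gives $\mathcal R^{\rm rat}\le5+\Delta$.

*Step 2 (no small cover).* Take any mechanism with a certificate. By Lemma 4, types of total probability between $\frac14-\frac{K}{8W}$ and $\frac14$ have expected rent at least $3\bar p-1/W$. Total rent is at least $\frac32\bar p-\frac{3K+4}{8W}$. Revenue is therefore at most

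$$
5+\frac{K+1}{W}\le(1+2^{-n})\,\mathcal R^{\rm rat}.
$$

*Step 3 (a small cover).* Let $Q$ be a cover with $|Q|\le K$. Put $\tau=\tau_1=4\phi_1\le1/2$, and add the bet to the mechanism of Step 1. A bettor then pays $6+\tau$ against $o$, zero against $F_1$, and 4 against other reports. Payments are nonnegative and participation holds. Lemma 5 supplies a certificate. By (7), revenue is at least

$$
5-\frac\tau8+\frac14\cdot\frac9{10}\,\tau=5+\frac{\tau}{10}.
$$

The degree assumptions give $|Q|\ge|E|/3$ and $k\le2|E|$. Hence $W\le B(k+3+|E|)\le9B|F_1|$ and $\phi_1\ge1/72$. Revenue is at least $5+1/180$, which exceeds $1.001(5+\Delta)$. ∎

### Proof of Theorem 4

Use the economy from the proof of Theorem 2 for a graph consisting of one edge, with $K=0$. Then $c=8$, and there is no cover of size $K$. Hence $\mathcal R^\infty_{\rm del}\le18$.

Take $Q=V$ and add bets with $\tau_i=H^i/8$ to the staircase. Average the result, with equal weights, with the strict lottery (2). This mechanism satisfies feasibility, participation, and the cap $\varsigma_0$. By (7), it earns at least $N/16$. We show that iterated strict dominance leaves only truth.

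*Step 1 (no type falsely reports a signal).* Nonbettor reports carry no bet. For a nonbettor, truth therefore strictly dominates every other nonbettor report. For a bettor in $C_i$, reporting the reservoir of $C_i$ strictly dominates reporting any signal. The reservoir gives her the best staircase payoff, and its value is closer to her own, so it is strictly better under (2).

*Step 2 (signals are truthful).* Only types in $F_i$ can now report in $F_i$. By (13), every bet has nonpositive value to a signal. The strict lottery makes truth her unique best response.

*Step 3 (all types are truthful).* Type $j$ now expects a report in $F_i$ with probability exactly $\pi_j(F_i)$. By (13), a bettor's own bet has nonnegative value, and any other bet has nonpositive value to any type. Truth is again strictly best.

Truth is therefore the unique subjective equilibrium, including among mixed and asymmetric profiles. The revenue ratio is at least $N/288=(n-1)/2304$. Rescaling as in Theorem 2 enforces any positive cap. The final claim follows from Proposition 1(i). ∎

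## Appendix B. Verification of the Motivating Examples

Let rows index own reports and columns rival reports, both in the order $4,8,9$. The contract is

$$
p=\begin{pmatrix}1/2&0&0\\1&1/2&1/2\\1&1/2&1/2\end{pmatrix},\qquad
x=\begin{pmatrix}2&0&0\\6.8&4&2\\6&3.2&3.2\end{pmatrix}.
$$

It satisfies feasibility and participation, and it earns $2(1.125+1.2+0.265)=5.18$. The correct-belief virtual values are $8/3$, $7.75$, and $9$. They are positive and increasing, so

$$
\mathcal R^{\rm rat}=0.5625\cdot\tfrac83+0.34\cdot7.75+0.0975\cdot9=5.0125 .
$$

Type 4 weakly prefers truth in every state. Both high types weakly prefer report 9 to report 4 in every state. Under a report law $\lambda$, report 8 is better than report 9 by $2\lambda(9)-0.8$.

In the first example, once type 4 is truthful, type 9 has $\lambda(9)\le0.25$. Once type 9 is also truthful, type 8 has $\lambda(9)\ge0.40$. The ordering $4,9,8$ is a certificate.

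In the second example, $2(0.35)-0.8<0$, so truth remains an equilibrium. Consider whichever of the pairs $(9,8)$ and $(8,9)$ comes first in a schedule. The pair $(9,8)$ fails when type 8 reports 9, because then $\lambda(9)=0.50$. The pair $(8,9)$ fails when type 9 reports 8, because then $\lambda(9)=0$. No schedule certifies this contract. ∎
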